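\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{\textbf{On Optimal Convergence of Transformation Based Markov Chain Monte Carlo
for Smooth, Well-Conditioned Targets: Dimension-Free Spectral Gap and Cutoff at $d$ Steps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformation based Markov Chain Monte Carlo (TMCMC) updates all $d$ coordinates of a parameter
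by means of one real random variable and a discrete move-type. \citet{DB16} studied its geometric
ergodicity, and asked for quantitative rates and for the effect of non-uniform move-type
probabilities. We construct a rejection-free additive TMCMC whose move-type probabilities depend
on the state. If the Hessian of the log-density is bounded by $L$ and the step size satisfies
$h\le L^{-1/2}$, its spectral gap equals $h^2/C_P$ up to absolute constants, where $C_P$ is the
Poincar\'e constant of the target. No convexity is assumed. Suppose further that the logarithmic
Sobolev constant is $o(d^{1/20})/L$ and that $h\ge d^{-2/5}L^{-1/2}$. Then, from every starting
point whose density is not extremely small, the chain has total variation cutoff at $d$ steps.
No TMCMC with one real variable per step can mix from a fixed point in fewer than $d$ steps, and
state-independent probabilities achieve neither result, even for the Gaussian target. The
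dimension-free gap is attained with order $d$ density evaluations per step. The optimal mixing
time is attained by an approximate implementation using one gradient and a bounded expected number
of density evaluations per step.
\\[2mm]
{\bf Keywords}: {\it Cutoff; Geometric Ergodicity; High Dimension; Move-type Probabilities;
Spectral Gap; Transformation based Markov Chain Monte Carlo.}
\end{abstract}

\section{Introduction}

A block update of a $d$-dimensional parameter normally perturbs it by $d$ continuous random
variables. \citet{DuB14} proposed to use only one. Their method, TMCMC, draws a scalar $\epsilon$
and a move-type $b$, and applies a deterministic transformation such as $x\mapsto x+\epsilon b$.
The hope was that one-dimensional noise would remove much of the difficulty of high dimensions.

\citet{DB16} gave conditions for geometric ergodicity of additive and multiplicative TMCMC, without
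quantifying the rate. They left open both this and the influence of non-uniform move-type
probabilities on convergence. With uniform probabilities, the diffusion limit of \citet{DB17} has
the same time scale $d$ as that of the Random Walk Metropolis Hastings (RWMH) algorithm
\citep{RGG97}. For RWMH on smooth, strongly log-concave targets, a spectral gap of order $1/d$ was
established by \citet{ALPW24}. This leaves the basic question about the method: how fast can a
chain converge if it is displaced by one real variable per step?

In this paper we answer the question for smooth, well-conditioned targets. The answer depends on
the notion of convergence.
\begin{itemize}
\item \emph{The spectral gap can be free of the dimension.} If the Hessian of $\log\pi$ is bounded
by $L$, a suitable choice of state-dependent move-type probabilities gives a gap of exact order
$1/(LC_P)$, where $C_P$ is the Poincar\'e constant of $\pi$ (Theorem \ref{thm:gap}).
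\item \emph{The best possible mixing time from a fixed point is $(1+o(1))d$.} The lower bound $d$
is a dimension count. We show that the same chain attains it, with leading constant one, if the
logarithmic Sobolev constant is $o(d^{1/20})/L$ and the initial density is not extremely small
(Theorem \ref{thm:cutoff}).
\end{itemize}
Under the latter assumptions, the Kolmogorov--Smirnov (K-S) distances of all the coordinates become
small after $o(d)$ steps, while the total variation distance is still equal to one. The K-S distance
is the criterion used in the simulations of \citet{DB16}.

Our chain is an auxiliary variable Gibbs sampler on the vertices of a random cube. Related
constructions are the embedded hidden Markov models of \citet{Neal03} and the Hamming ball sampler
of \citet{TY17}. Gradient-informed signs are the basis of the Barker proposal \citep{LZ22}. The
closest rate we know is that of the proximal sampler \citep{LST21,CCSW22}, which is dimension-free
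but resamples all $d$ coordinates from a continuous distribution.

The difficulty here is that the kernel is singular: it lives on finitely many lines.
\citet{AP26} compare Metropolis chains with the resolvent of the Langevin diffusion by means of a
dominated smoothing kernel, and our kernel dominates no kernel with a density. We argue instead
by duality with a divergence equation, as \citet{KV26} do for hit-and-run. The new step is to route
all $d$ components of a flow simultaneously, with the same $\epsilon$. The mixing time needs a
further idea, because a gap alone yields only a bounded decrease of the logarithmic divergence per
step. We obtain a much faster decrease from entropy inequalities for sums.

Section \ref{sec:gap} treats the spectral gap and Section \ref{sec:cutoff} the mixing time.
Section \ref{sec:impl} discusses the cost of a step. Section \ref{sec:mult} transfers the gap
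estimate to multiplicative TMCMC and heavy tails, and Section \ref{sec:conc} contains concluding
remarks. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line
to line.

\subsection{Additive TMCMC and two obstructions}

A TMCMC step replaces $x$ by $T_b(x,\epsilon)$, where $\epsilon$ is real and $b$ ranges over a
countable set. We assume that the maps $T_b$ are locally Lipschitz on open domains, and we count a
rejection as the identity map. In the additive case $T_b(x,\epsilon)=x+\epsilon b$ with
$b\in\{-1,0,1\}^d$, as in \citet{DB17}. If $b$ has probability $p(b\mid x,\epsilon)$, the proposal
$y=x+\epsilon b$ is accepted with probability
\begin{equation}\label{eq:acc}
\min\left\{1,\frac{\pi(y)\,p(-b\mid y,\epsilon)}{\pi(x)\,p(b\mid x,\epsilon)}\right\}.
\end{equation}

We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the
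inner product and norm of $L^2(\pi)$. Total variation distances take values in $[0,1]$. For a
$\pi$-reversible kernel $P$, put
\[
\cE_P(f)=\langle f,(I-P)f\rangle,\qquad \Gap(P)=\inf_f\frac{\cE_P(f)}{\Var_\pi f}.
\]
The following elementary facts are our benchmarks. The second is the usual squared jump distance
calculation.

\begin{proposition}\label{prop:lower}
(a) If $\pi$ has a density, every TMCMC kernel satisfies $\|P^n(x,\cdot)-\pi\|_{TV}=1$ for all $x$
and all $n<d$.

(b) Let $\pi=N(0,I_d)$ with $d\ge4$. If the distributions of $\epsilon$ and $b$ do not depend on
$x$, additive TMCMC satisfies $\Gap(P)\le3/d$ and
$\int\|P^{2d}(x,\cdot)-\pi\|_{TV}\,\pi(dx)\ge c$.
\end{proposition}

\begin{proof}
(a) The measure $P^n(x,\cdot)$ is carried by countably many locally Lipschitz images of subsets of
$\R^n$. These are Lebesgue null sets.

(b) We have
$\min\{\pi(x)p(b),\pi(y)p(-b)\}\le\{p(b)+p(-b)\}\min\{\pi(x),\pi(y)\}$ and
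$\int\min\{\pi(x),\pi(x+v)\}dx\le e^{-|v|^2/8}$. Hence
$\sum_i\cE_P(x_i)\le\sup_r r^2e^{-r^2/8}<3$, and some coordinate has $\cE_P(x_i)\le3/d$. Jensen's
inequality for its spectral measure gives $\langle x_i,P^{2d}x_i\rangle\ge(1-3/d)^{2d}\ge c$.

The integral in (b) is the distance between $\pi(dx)P^{2d}(x,dy)$ and $\pi\otimes\pi$. Call it
$\delta$. The second moments of $x_iy_i$ under these two laws are at most $3$ and $1$, so the
Cauchy--Schwarz inequality gives $\langle x_i,P^{2d}x_i\rangle\le\sqrt{8\delta}$.
\end{proof}

\subsection{State-dependent move-type probabilities}

Let $\pi=e^{-U}$ be a positive probability density on $\R^d$, and let $h>0$. From the state $x$,
the kernel $P_h$ proceeds as follows.
\begin{enumerate}
\item Draw $\epsilon$ uniformly from $(0,h)$ and, independently, $s$ uniformly from $\{-1,1\}^d$.
\item Among the move-types with $b_i\in\{0,s_i\}$ for all $i$, choose $b$ with probability
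\begin{equation}\label{eq:q}
q(b\mid x,\epsilon,s)=\frac{\pi(x+\epsilon b)}{\sum_{b':\,b_i'\in\{0,s_i\}}\pi(x+\epsilon b')}.
\end{equation}
\item Move to $x+\epsilon b$.
\end{enumerate}
The candidates are the vertices of a cube of side $\epsilon$. The cubes containing both $x$ and
$x+\epsilon b$ are the same for a move and for its reverse. Therefore $p=\E_s\,q$ makes the ratio
in (\ref{eq:acc}) equal to one, and $P_h$ is an additive TMCMC without rejections.

We also consider a kernel $\widetilde P_h$ that avoids the sum in (\ref{eq:q}). In the second step
it starts from $b=0$ and makes a Poisson$(d)$ number of updates. Each update picks $i$ uniformly
and redraws $b_i$ from its two-point conditional distribution under (\ref{eq:q}). This takes $d$
new density evaluations on average.

\subsection{Assumptions on the target}

We always assume that $U$ is twice continuously differentiable and that
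\begin{equation}\label{eq:A}
-LI\preceq\nabla^2U(x)\preceq LI\qquad\text{for all }x.
\end{equation}
Let $C_P$ and $C_{LS}$ be the least constants, possibly infinite, in the Poincar\'e and logarithmic
Sobolev inequalities
\[
\Var_\pi f\le C_P\|\nabla f\|^2,\qquad
\KL(\mu\,\|\,\pi)\le\frac{C_{LS}}2\int|\nabla\log(\mu/\pi)|^2d\mu .
\]
Then $C_P\le C_{LS}$. We put $\kappa=LC_{LS}$, which for strongly convex $U$ is at most the usual
condition number.

The adjoint of $\partial_i$ in $L^2(\pi)$ is $\partial_i^*=-\partial_i+\partial_iU$. The Langevin
operator $A=\sum_i\partial_i^*\partial_i$ is essentially self-adjoint on $C_c^\infty$, and its
spectral gap is $1/C_P$. See \citet{BGL14} for these facts and for hypercontractivity.

By rescaling $x$, \emph{we take $L=1$ in all proofs}. The next lemma collects standard consequences
of (\ref{eq:A}). For $\theta\in\R^d$, let $\nu_\theta$ be the product law on $\{-1,1\}^d$
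proportional to $e^{\theta\cdot\sigma}$.

\begin{lemma}\label{lem:basic}
Let $L=1$.

(a) We have $U\ge|\nabla U|^2/2$ and $C_P\ge1$. Moreover $\E_\pi e^{v\cdot\nabla U}\le e^{|v|^2/2}$
for all $v$, and $\E_\pi e^{|\nabla U|^2/4}\le2^{d/2}$.

(b) For $z\in\R^d$ and $t>0$, put $\theta=t\nabla U(z)$ and
$R(\sigma)=U(z-t\sigma)+\theta\cdot\sigma$. Then $\bar R=R-\E_{\nu_\theta}R$ satisfies
\begin{equation}\label{eq:mgf}
\log\E_{\nu_\theta}e^{\lambda\bar R}\le8\lambda^2t^4d,\qquad\lambda\in\R.
\end{equation}
If $\pi_z(\sigma)\propto\pi(z-t\sigma)$, then every law $\rho$ on $\{-1,1\}^d$ satisfies
\begin{equation}\label{eq:ref}
\KL(\rho\,\|\,\nu_\theta)\le2\KL(\rho\,\|\,\pi_z)+32t^4d .
\end{equation}
\end{lemma}

\begin{proof}
(a) By (\ref{eq:A}), $\pi(x-v)\ge\pi(x)e^{v\cdot\nabla U(x)-|v|^2/2}$. Integration in $v$ gives the
bound on $U$, and integration in $x$ gives the first moment bound. Averaging that bound over
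$v\sim N(0,I/2)$ gives the second. If $C_P<\infty$, then
$1=\mathrm{Cov}_\pi(x_1,\partial_1U)\le\sqrt{C_P}$.

(b) Flipping $\sigma_i$ changes $R$ by at most
$2t|\partial_iU(z-t\sigma)-\partial_iU(z)|+2t^2$. The squares of these changes sum to at most
$v=16t^4d$ at every $\sigma$. For a function of independent variables, this property implies
$\log\E e^{\lambda\bar R}\le\lambda^2v/2$; apply Theorem 6.7 of \citet{BLM13} and its proof to
$\pm R$. Next, $\pi_z=e^{-\bar R}\nu_\theta/\E_{\nu_\theta}e^{-\bar R}$, and the denominator is at
least one. By the variational formula for relative entropy,
\[
\KL(\rho\|\nu_\theta)\le\KL(\rho\|\pi_z)-\E_\rho\bar R
\le\KL(\rho\|\pi_z)+\tfrac12\KL(\rho\|\nu_\theta)+\tfrac12\log\E_{\nu_\theta}e^{-2\bar R}.
\]
This gives (\ref{eq:ref}).
\end{proof}

\section{Geometric ergodicity with a dimension-free spectral gap}\label{sec:gap}

\begin{theorem}\label{thm:gap}
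Assume (\ref{eq:A}), and let $0<h\le L^{-1/2}$. For every $f\in L^2(\pi)$,
\begin{equation}\label{eq:forms}
c\left\langle f,\frac{h^2A}{I+h^2A}f\right\rangle\le\cE_{\widetilde P_h}(f)\le\cE_{P_h}(f)
\le4\left\langle f,\frac{h^2A}{I+h^2A}f\right\rangle .
\end{equation}
Both kernels are reversible and positive semidefinite, and
\begin{equation}\label{eq:gap}
\frac{c\,h^2}{C_P}\le\Gap(\widetilde P_h)\le\Gap(P_h)\le\frac{4h^2}{C_P}.
\end{equation}
\end{theorem}

Thus, for $h=L^{-1/2}$, the $L^2$ rate of convergence is at most $1-c/(LC_P)$ in every dimension.
Both chains are irreducible and aperiodic, since all move-types have positive probability. By
Theorem 2.1 of \citet{RR97}, they are $\pi$-almost everywhere geometrically ergodic if and only if
$C_P<\infty$. No condition on the contours of $\pi$ is needed.

We first write the kernels as averages of simpler operators. Draw $a$ uniformly from $[0,2)^d$.
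Divide the $i$-th axis into cells of length $2\epsilon$ with endpoints in
$\epsilon(a_i+2\mathbb Z)$. Let $s_i(x)=1$ if $x_i$ lies in the left half of its cell, and
$s_i(x)=-1$ otherwise. For fixed $x$ and $\epsilon$, the vector $s(x)$ is uniform on $\{-1,1\}^d$.

The maps $\iota_ix=x+\epsilon s_i(x)e_i$ are commuting involutions that preserve Lebesgue measure,
and the orbit of $x$ is the cube in (\ref{eq:q}). Let $\Pi_i$ and $\Pi$ be the conditional
expectations under $\pi$ given the pair $\{x,\iota_ix\}$ and given the orbit, respectively. With
$\cK=\sum_i(I-\Pi_i)$, we have
\begin{equation}\label{eq:rep}
P_h=\E\,\Pi,\qquad\widetilde P_h=\E\,e^{-\cK},\qquad
0\preceq\Pi\preceq e^{-\cK}\preceq(I+\cK)^{-1}.
\end{equation}
The inequalities hold because $\Pi$ is the projection onto the kernel of $\cK$. In this section
$\E$ is the expectation over $(\epsilon,a)$.

The next lemma writes a flow parallel to one axis as an average of flows along edges of the cubes.
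It also controls the transverse derivatives, which will allow us to add the $d$ flows without loss.
Put $N(w)^2=\|\nabla w\|^2+h^{-2}\|w\|^2$.

\begin{lemma}\label{lem:flow}
Let $L=1$, $h\le1$ and $1\le i\le d$. For each $w\in C_c^1(\R^d)$ there is a compactly supported
Lipschitz function $W$, depending on $(\epsilon,a)$, such that
\[
\E W=w,\qquad\Pi_i\partial_i^*W=0,\qquad\E N(W)^2\le CN(w)^2 .
\]
\end{lemma}

\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ with $|\chi'|\le1$, equal to one on $(-\infty,-1]$ and to zero on
$[1,\infty)$. Split $w$ into $\chi(h\partial_iU)w$ and $\{1-\chi(h\partial_iU)\}w$. Both parts have
$N$-norm at most $2N(w)$. They are treated by mirror-image constructions, so we may assume that
$w$ is supported in $\{h\partial_iU\le1\}$.

On that set $U(x+re_i)\le U(x)+3/2$ for $0\le r\le h$. Hence the operators
\[
\mathcal T_rF(y)=F(y-re_i)\frac{\pi(y-re_i)}{\pi(y)}
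\]
satisfy
\begin{equation}\label{eq:shift}
\|\mathcal T_rF\|^2\le e^{3/2}\|F\|^2,\qquad0\le r\le h,
\end{equation}
whenever $F$ is supported there.

Work on a line parallel to $e_i$, suppressing the other coordinates. Put $j=w\pi$ and
\[
M(y)=\frac2h\left\{(h-\epsilon)j(y)+\int_{-\infty}^yj\right\},\qquad
J(y)=2\int_{y-\epsilon}^yM'(x)I_{\{s_i(x)=1\}}dx,\qquad W=\frac J\pi .
\]
The average of $J(y)$ over $a$ is $M(y)-M(y-\epsilon)$. Therefore
\[
\E J(y)=\frac2{h^2}\int_0^h\left[(h-\epsilon)\{j(y)-j(y-\epsilon)\}
+\int_0^\epsilon j(y-r)dr\right]d\epsilon=j(y).
\]
If $y$ lies in the left half of a cell, then $J'(y)=2M'(y)=-J'(y+\epsilon)$. Since
$\pi\,\partial_i^*W=-J'$, this shows that $\Pi_i\partial_i^*W=0$.

For the norm bound, let $r(y)$ be the distance from $y_i$ to the left endpoint of its half-cell.
For fixed $y$ and $\epsilon$ it is uniform on $[0,\epsilon)$. Evaluating the integral that
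defines $J$, we obtain
\[
W=\frac4h\left\{(h-\epsilon)(\mathcal T_{r_1}w-\mathcal T_{r_2}w)
+\int_{r_1}^{r_2}\mathcal T_rw\,dr\right\},
\]
where $(r_1,r_2)$ is $(0,r(y))$ on left halves and $(r(y),\epsilon)$ on right halves. For fixed $r$,
\[
\nabla\mathcal T_rw=\mathcal T_r\nabla w+\{\nabla U(y)-\nabla U(y-re_i)\}\mathcal T_rw,
\qquad\partial_r\mathcal T_rw=\mathcal T_r\partial_i^*w .
\]
The vector in braces has length at most one, and $\nabla r(y)=e_i$ almost everywhere. With
$F=|\nabla w|+|\partial_i^*w|+|w|/h$, it follows that
\[
|\nabla W|+\frac{|W|}h\le C\left\{F+\mathcal T_{r(y)}F+\mathcal T_\epsilon F
+\frac1h\int_0^h\mathcal T_rF\,dr\right\}.
\]
Square, average over $a$, integrate, and use (\ref{eq:shift}). This gives
$\E N(W)^2\le C\|F\|^2$. Finally $\|F\|\le CN(w)$, because
$\|\partial_i^*w\|^2=\|\partial_iw\|^2+\int w^2\partial_{ii}U\,d\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
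For a compactly supported Lipschitz vector field $(W_i)$, integration by parts and approximation
give the Bochner identity
\begin{equation}\label{eq:bochner}
\Big\|\sum_i\partial_i^*W_i\Big\|^2
=\int\sum_{i,k}\big(\partial_kW_i\,\partial_iW_k+W_iW_k\,\partial_{ik}U\big)d\pi .
\end{equation}
Let $u\in C_c^\infty$. Applying (\ref{eq:bochner}) to $\nabla u$, we get
\[
\sum_iN(\partial_iu)^2\le2Q(u),\qquad\text{where }Q(u)=\|Au\|^2+h^{-2}\langle u,Au\rangle .
\]
Let $W_i$ be given by Lemma \ref{lem:flow} for $w=\partial_iu$, with the same $\epsilon$ for
every $i$. Put $\psi_i=\partial_i^*W_i$ and $\Psi=\sum_i\psi_i$. By (\ref{eq:bochner}), both
$\|\Psi\|^2$ and $\sum_i\|\psi_i\|^2$ are at most $\sum_iN(W_i)^2$. Hence
\[
\E\Psi=Au,\qquad\E\Big(\|\Psi\|^2+\sum_i\|\psi_i\|^2\Big)\le CQ(u).
\]

Given $f$, put $g=(I+\cK)^{-1}f$. Since $\Pi_i\psi_i=0$,
\begin{align*}
\langle f,\Psi\rangle&=\langle f-g,\Psi\rangle+\sum_i\langle(I-\Pi_i)g,\psi_i\rangle\\
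&\le\big(\|f-g\|^2+\langle g,\cK g\rangle\big)^{1/2}
\Big(\|\Psi\|^2+\sum_i\|\psi_i\|^2\Big)^{1/2}.
\end{align*}
The first bracket equals $\langle f,\{I-(I+\cK)^{-1}\}f\rangle$, which is at most
$\langle f,(I-e^{-\cK})f\rangle$. Taking expectations, we obtain
\[
\langle f,Au\rangle^2\le C\,\cE_{\widetilde P_h}(f)\,Q(u).
\]
This extends to all $u$ in the domain of $A$. For $u=(A+h^{-2})^{-1}f$, both
$\langle f,Au\rangle$ and $Q(u)$ equal $\langle f,h^2A(I+h^2A)^{-1}f\rangle$. This proves the first
inequality in (\ref{eq:forms}). The second follows from (\ref{eq:rep}).

For the third, note that each orbit lies in a product of cells, which is a box of side at most $2h$.
Conditioning on the box instead of the orbit increases the mean conditional variance. Lemma
\ref{lem:box} therefore gives $\cE_{P_h}(g)\le2h^2\|\nabla g\|^2$ for $g$ in the domain of $A$.
Hence
\[
\cE_{P_h}(f)\le4\big(\|f-g\|^2+h^2\|\nabla g\|^2\big),
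\]
and we take $g=(I+h^2A)^{-1}f$. Finally, (\ref{eq:gap}) follows from the spectral theorem, because
$h^2/C_P\le1$ by Lemma \ref{lem:basic}.
\end{proof}

\section{Mixing time from a fixed starting point}\label{sec:cutoff}

We consider starting points in the set
\[
S=\big\{x:\pi(x)\ge L^{d/2}\exp(-d^{16/15})\big\}.
\]
For $L=1$ we have $U\ge0$ and $\mathrm{Cov}(\pi)\preceq\kappa I$. The Gaussian entropy bound gives
$\E_\pi U\le\frac d2\log(18\kappa)$, so that $\pi(S^c)\le d^{-1/15}\log(18\kappa)$. In the regime
below, $S$ thus contains the global modes and all but a vanishing part of the mass.

\begin{theorem}\label{thm:cutoff}
Assume (\ref{eq:A}), $\kappa<\infty$ and $d^{-2/5}\le h\sqrt L\le1$. Let $x\in S$.

(a) The distance $\|P_h^n(x,\cdot)-\pi\|_{TV}$ equals one for $n<d$, and
\begin{equation}\label{eq:cutoff}
\|P_h^n(x,\cdot)-\pi\|_{TV}\le\frac{C\kappa\,d^{19/20}}{n-d},\qquad d<n\le2d .
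\end{equation}

(b) For $1\le n\le2d$, the K-S distance between any coordinate marginal of $P_h^n(x,\cdot)$ and the
corresponding marginal of $\pi$ is at most $C\kappa d^{19/20}/n$.
\end{theorem}

In particular, suppose that $\kappa=o(d^{1/20})$. Then the time needed to reach any fixed total
variation accuracy in $(0,1)$ is $(1+o(1))d$, uniformly over $S$. By Proposition
\ref{prop:lower}(a), this is optimal among all TMCMC algorithms.

The proof has two parts. We first show that the chain mixes in $o(d)$ steps if its starting point
is blurred by a superpolynomially small amount. We then show that $d+o(d)$ further values of
$\epsilon$ can absorb the blur.

For the rest of this section and in Appendix \ref{app:span}, we put
\[
L=1,\qquad P=P_h,\qquad m=d^{1/15},\qquad K=4dm .
\]
We may assume that $d$ exceeds a large absolute constant and that $\kappa\le d^{1/20}$, since the
upper bounds are otherwise trivial.

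\subsection{Entropy production}

Let $H$ denote differential entropy. For $X\sim\mu$, write
$D(\mu)=\KL(\mu\|\pi)=\E U(X)-H(X)$.

\begin{lemma}\label{lem:entropy}
Let $\mu=f\pi$ be a probability density such that $f\le e^K$ and $\log f$ is $e^{3m}$-Lipschitz.
Then
\[
D(\mu)\le C\kappa\,d^{14/15}\{1+D(\mu)-D(\mu P)\}.
\]
\end{lemma}

\begin{proof}
Let $X\sim\mu$. It has finite entropy and finite moments, because $f$ is bounded and
$\kappa<\infty$. Let $s$ be an independent uniform sign vector. For $t>0$, put $Z=X+ts$ and
\[
\cD(t)=\E\,\KL\big(\mathrm{Law}(s\mid Z)\,\|\,\pi_Z\big),
\]
with $\pi_z$ as in Lemma \ref{lem:basic}. Let $e^{-U_t(z)}=\E\,\pi(z-ts)$. The chain rule gives
\begin{equation}\label{eq:chain}
\cD(t)=D(\mu)-\KL\big(\mathrm{Law}(Z)\,\|\,e^{-U_t}\big).
\end{equation}
A step with $\epsilon=2t$ passes from $X$ to the centre $Z$ of the cube and then draws a vertex
from $\pi_Z$. Data processing and convexity therefore give
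$D(\mu)-D(\mu P)\ge\frac2h\int_0^{h/2}\cD(t)dt$. Put
\begin{equation}\label{eq:Dstar}
\tau=\tfrac14\min\{h,d^{-1/5}\},\qquad
\cD_*=\frac1\tau\int_0^{2\tau}\cD(t)dt\le\frac h{2\tau}\{D(\mu)-D(\mu P)\}.
\end{equation}
We show that small $\cD_*$ has two consequences: smoothing $\mu$ changes its entropy little, and
the smoothed law has small Fisher information relative to $\pi$.

\medskip\noindent\emph{Step 1: the cost of smoothing.}
For $\xi$ independent of $X$, let $\Gamma[\xi]=H(X+\xi)-H(X)$. The entropy of sums of independent
vectors is submodular \citep{KV83,Mad08}. Thus, for independent $X,\xi,\xi'$,
\begin{equation}\label{eq:submod}
\Gamma[\xi]\le\Gamma[\xi+\xi']\le\Gamma[\xi]+\Gamma[\xi'],\qquad
\Gamma[\xi+\xi']\le\Gamma[\xi]+H(\xi+\xi')-H(\xi),
\end{equation}
where the last inequality is used when $H(\xi)$ is finite.

Write $\gamma(t)=\Gamma[ts]$. Jensen's inequality and (\ref{eq:A}) give
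$\E U_t(Z)\le\E U(X)+t^2d$. By (\ref{eq:chain}),
\begin{equation}\label{eq:gam1}
\gamma(t)\le\cD(t)+t^2d .
\end{equation}
We next compare different scales. Let $s'$ be an independent copy of $s$, and let
$V=\{i:s_i=s_i'\}$. This is a uniform random subset, independent of $s$. Writing $s_V$ for $s$ with
the coordinates outside $V$ set to zero, we have
$ts+t's'=(t+t')s_V+(t-t')s_{V^c}$. Conditioning on $V$ reduces entropy, so
\[
\gamma(t)+\gamma(t')\ge\Gamma[ts+t's']\ge\E_V\Gamma[(t\pm t')s_V]\ge\tfrac12\gamma(|t\pm t'|).
\]
The last step uses $\Gamma[rs_V]+\Gamma[rs_{V^c}]\ge\gamma(|r|)$.

In particular, $\gamma(2t)\le4\gamma(t)$ and $\gamma(t)\le2\gamma(t+t')+2\gamma(t')$. For
$t\le\tau$, average the second inequality over $t'\in(0,\tau)$ and use (\ref{eq:gam1}). The first
inequality then extends the result to all $t>0$:
\begin{equation}\label{eq:gam2}
\gamma(t)\le C(1+t^2/\tau^2)(\cD_*+\tau^2d).
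\end{equation}

Let $u_r$ be uniform on $[-r,r]^d$, and take $r=\tau^{1/4}$. By binary expansion, $u_r$ is
distributed as the independent sum $\sum_{j=1}^Jr2^{-j}s^{(j)}+u_{r2^{-J}}$. For centred $\xi$, the
inequality $H(X+\xi)\le-\E\log\mu(X+\xi)$ gives
\[
\Gamma[\xi]\le e^{3m}\E|\xi|+\tfrac12\E|\xi|^2 .
\]
Hence $\Gamma[u_{r2^{-J}}]\le1$ for $J=\lceil6m\rceil$. Since $J\le C\tau^{-3/2}$, inequalities
(\ref{eq:submod}) and (\ref{eq:gam2}) give
\[
\Gamma[u_r]\le C(\tau^{-3/2}\cD_*+\tau^{1/2}d).
\]

Let $\xi$ be a sum of three independent copies of $u_r$. Its coordinates have a quadratic spline
density, so its Fisher information is at most $Cd/r^2$. Let $G$ be an independent standard Gaussian
vector. By de Bruijn's identity, and because convolution decreases Fisher information,
$H(\xi+\sqrt\tau G)-H(\xi)\le C\tau^{1/2}d$. Thus (\ref{eq:submod}) gives
\[
\Gamma[\sqrt\tau G]\le\Gamma[\xi+\sqrt\tau G]\le3\Gamma[u_r]+C\tau^{1/2}d .
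\]

Now fix $t\in[\tau,2\tau]$ with $\cD(t)\le\cD_*$. Let $\widetilde\mu$ be the density of
$Y=Z+\sqrt\tau G$. We have $H(Y)-H(X)\le\gamma(t)+\Gamma[\sqrt\tau G]$ and
$\E U(X)\le\E U(Y)+C\tau d$. Therefore
\begin{equation}\label{eq:step1}
D(\mu)\le D(\widetilde\mu)+C(\tau^{-3/2}\cD_*+\tau^{1/2}d).
\end{equation}

\medskip\noindent\emph{Step 2: the conditional mean of the signs.}
Put $\theta=t\nabla U(Z)$ and $\Delta=\cD_*+\tau^4d$. Scalar functions act on vectors
coordinatewise. By (\ref{eq:ref}),
\begin{equation}\label{eq:prod}
\E\,\KL\big(\mathrm{Law}(s\mid Z)\,\|\,\nu_\theta\big)\le C\Delta .
\end{equation}
Since $\nu_\theta$ is a product, this divergence dominates the sum of the marginal divergences.
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\big|\E[s\mid Z]-\tanh\theta\big|^2\le C\Delta .
\end{equation}

We must replace $\tanh\theta$ by $\theta$. Let $\phi(u)=u-\tanh u$ and $\ell(u)=\min\{u^4,|u|\}$.
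Elementary estimates give
\[
\log\cosh u-\log\cosh(\tanh u)\ge c_0\ell(u),\qquad\phi'(u)^2\le\ell(u),\qquad|\phi''|\le1,
\]
with an absolute $c_0>0$. The left side of (\ref{eq:prod}) is at least
\[
\E\log\frac{\nu_{\tanh\theta}(s)}{\nu_\theta(s)}
\ge c_0\E\sum_i\ell(\theta_i)-\E[\phi(\theta)\cdot s].
\]
The vector $\theta^0=t\nabla U(X)$ is independent of $s$, and $|\theta-\theta^0|^2\le t^4d$. By
Taylor's formula,
\[
\E[\phi(\theta)\cdot s]=\E[\{\phi(\theta)-\phi(\theta^0)\}\cdot s]
\le\E\sum_i\Big\{\ell(\theta_i)^{1/2}|\theta_i-\theta_i^0|+|\theta_i-\theta_i^0|^2\Big\}
\le\frac{c_0}2\E\sum_i\ell(\theta_i)+Ct^4d .
\]
Consequently $\E\sum_i\ell(\theta_i)\le C\Delta$.

Let $F$ be the event $|\nabla U(X)|^2>16K$. Lemma \ref{lem:basic}(a) and $f\le e^K$ give
\[
\E[|\nabla U(X)|^2I_F]\le8e^{-K}2^{d/2}\le8 .
\]
Hence $\E[|\phi(\theta)|^2I_F]\le\E[|\theta|^2I_F]\le C\tau^2$. Outside $F$ we have
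$|\theta|\le C\tau\sqrt K$. Also $\phi(u)^2\le(1+|u|)\ell(u)$ and $\tau\sqrt K\ge1$. Combining these
facts with (\ref{eq:pinsker}), we obtain
\begin{equation}\label{eq:step2}
\E\big|\E[s\mid Z]-t\nabla U(Z)\big|^2\le C(\tau\sqrt K\,\Delta+\tau^2).
\end{equation}

\medskip\noindent\emph{Step 3: the score of $\widetilde\mu$.}
Put $\beta=t/\sqrt\tau\le2\sqrt\tau$. Bayes' formula gives
$\E[s\mid X,Y]=\tanh(\beta G+\beta^2s)$. Also
$\nabla\log\widetilde\mu(Y)=-\E[G\mid Y]/\sqrt\tau$. Therefore
\[
\E[s\mid Y]+t\nabla\log\widetilde\mu(Y)=\beta^2\E[s\mid Y]-\E[\phi(\beta G+\beta^2s)\mid Y].
\]
Since $|\tanh u|\le|u|$ and $|\phi(u)|\le|u|^3$, the right side has second moment at most
$C\beta^6d\le C\tau^3d$.

Moreover, $\E[s\mid Y]=\E\{\E[s\mid Z]\mid Y\}$ and $t^2\E|\nabla U(Y)-\nabla U(Z)|^2\le C\tau^3d$.
Together with (\ref{eq:step2}), these give
\[
\E|\nabla\log\widetilde\mu(Y)+\nabla U(Y)|^2\le C(\tau d+\tau^{-1}\sqrt K\,\Delta).
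\]
Apply the logarithmic Sobolev inequality to $\widetilde\mu$, and insert the result in
(\ref{eq:step1}):
\[
D(\mu)\le C\kappa\big(\tau^{1/2}d+\sqrt K\,\tau^3d+\tau^{-1}\sqrt K\,\cD_*\big).
\]
Finally $\sqrt K=2d^{8/15}$, $\tau\le d^{-1/5}$ and $h/\tau^2\le16d^{2/5}$. The lemma now follows
from (\ref{eq:Dstar}).
\end{proof}

\subsection{Convergence from a blurred starting point}

Fix $x\in S$ and put $\delta=e^{-2m}$. Let $\mu_0=f_0\pi$ be the probability density with
$f_0(y)\propto e^{-|y-x|/\delta}$. Jensen's inequality on the ball of radius $\delta$ about $x$
shows that the normalizing constant is at least $e^{-2}\pi(x)(\delta/\sqrt d)^d\ge e^{-K}$. Hence
\begin{equation}\label{eq:blur}
f_0\le e^K,\qquad\mu_0\{y:|y-x|>2K\delta\}\le e^{-K}.
\end{equation}

\begin{lemma}\label{lem:blur}
For $1\le n\le2d$, we have $\|\mu_0P^n-\pi\|_{TV}\le C\kappa d^{19/20}/n$.
\end{lemma}

\begin{proof}
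Put $\alpha=C_1\kappa d^{19/20}/n$, where $C_1$ is a large absolute constant. We may assume
$\alpha\le1/2$. By reversibility, $\mu_0P^k$ has density $f_k=P^kf_0\le e^K$ with respect to $\pi$.
From (\ref{eq:q}), $|\nabla_x\log q|\le\epsilon\sqrt d\le\sqrt d$. So one step increases the
Lipschitz constant of $\log f_k$ by at most $\sqrt d$, and Lemma \ref{lem:entropy} applies for all
$k\le2d$. With $b_0=C\kappa d^{14/15}$, it says that
\[
D(\mu_0P^{k+1})-b_0\le(1-1/b_0)\{D(\mu_0P^k)-b_0\}.
\]
After $n_0=\lceil b_0\log K\rceil\le n/2$ steps, the divergence is at most $b_0+1$. The mean of
$(\log f_{n_0})_+$ under $\mu_0P^{n_0}$ is then at most $3b_0$. Conditioning on
$\{\log f_{n_0}\le3b_0/\alpha\}$ changes this law by at most $\alpha$ in total variation, and
produces a relative density $g\le2e^{3b_0/\alpha}$.

We finish with Theorem \ref{thm:gap}. Let $p=1+e^{-h^2/\kappa}$ and
$\vartheta=2/p-1\ge ch^2/\kappa$. For any probability density $f\in L^2(\pi)$, hypercontractivity
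and H\"older's inequality give
\[
\langle f,e^{-h^2A}f\rangle\le\|f\|_{L^p(\pi)}^2\le\|f\|^{2(1-\vartheta)}.
\]
Since $u/(1+u)\ge(1-e^{-u})/2$ for $u\ge0$, inequality (\ref{eq:forms}) implies
\[
\|Pf\|^2\le\langle f,Pf\rangle\le\|f\|^2\{1-c(1-\|f\|^{-2\vartheta})\}.
\]
Thus $r_k=\log\|P^kg\|^2$ satisfies $r_{k+1}\le r_k-c\min\{1,\vartheta r_k\}$. It falls below
$\alpha^2$ within
\[
C\left(\frac{b_0}\alpha+\frac1\vartheta\log\frac1{\vartheta\alpha^2}\right)
\le C\left(\frac{b_0}\alpha+\kappa d^{4/5}\log d\right)\le\frac n2
\]
steps. The total variation distance of $(P^kg)\pi$ from $\pi$ is at most
$\frac12(e^{r_k}-1)^{1/2}$, which is then at most $\alpha$.
\end{proof}

\subsection{Removing the blur}

We use a one-shot coupling in the sense of \citet{RR02}. A similar perturbation of scalar
increments was used for Kac's walk by \citet{PS18}.

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
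The lower bound in (a) is Proposition \ref{prop:lower}(a). For the upper bound, put
$w=\lceil d^{19/20}\rceil$. We may assume $n-d\ge2w$, so that $n_1=n-d-w\ge(n-d)/2$. Let
$\alpha=\|\mu_0P^{n_1}-\pi\|_{TV}$.

The record $(\epsilon_k,s_k,b_k)_{k\le n}$ of a path from $y$ has density
\begin{equation}\label{eq:path}
h^{-n}2^{-dn}\prod_{k=1}^nq\Big(b_k\,\Big|\,y+\sum_{l<k}\epsilon_lb_l,\ \epsilon_k,\ s_k\Big)
\end{equation}
with respect to Lebesgue measure on $(0,h)^n$ and counting measure. Let $B$ be the $d\times n$
matrix with columns $b_k$. Call the record \emph{good} if $BB'\succeq e^{-m}I$ and every
$\epsilon_k$ lies in $(e^{-m},h-e^{-m})$. After time $n_1$, the path started from $\mu_0$ is within
$\alpha$ of a stationary path in total variation. By Lemma \ref{lem:span}, its record is good with
probability at least $1-\alpha-Cd^{-1/2}$.

Let $|y-x|\le2K\delta$. Map a good record from $y$ to a record from $x$ by keeping all $s_k,b_k$
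and adding the vector
\[
B'(BB')^{-1}(y-x)
\]
to $(\epsilon_1,\ldots,\epsilon_n)$. This vector has length at most $2K\delta e^{m/2}\le e^{-m}$.
For fixed discrete variables the map is a translation, so it is injective and preserves the
reference measure. The two paths have the same endpoint.

Corresponding vertices of the cubes along the two paths are at distance at most $3de^{-m}$. All of
them lie within $1+n\sqrt d$ of $x$. On that ball $|\nabla U|\le4d^{3/2}$, by Lemma
\ref{lem:basic}(a) and $x\in S$. Hence the logarithms of the two densities (\ref{eq:path}) differ by
at most $Cd^{7/2}e^{-m}\le1/d$. For every Borel set $F$, we conclude that
\[
P^n(x,F)\ge e^{-1/d}\,\mathbb P_y(X_n\in F,\text{ the record is good}).
\]
Integrating over $y\sim\mu_0$ and using (\ref{eq:blur}), we get
$P^n(x,F)\ge\pi(F)-2\alpha-Cd^{-1/2}$. Lemma \ref{lem:blur} now gives (\ref{eq:cutoff}).

For (b), compare the densities (\ref{eq:path}) from $x$ and from $y$ without changing the
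$\epsilon_k$. The same estimate holds for every record. So the chains from $x$ and from $\mu_0$ can
be coupled to have identical increments, and to stay within $2K\delta$ of each other, except with
probability $2/d$. Each marginal density of $\pi$ is bounded by $\E_\pi|\partial_iU|\le1$. The K-S
distance is therefore at most $\|\mu_0P^n-\pi\|_{TV}+2/d+2K\delta$, and Lemma \ref{lem:blur}
applies.
\end{proof}

\section{Implementation of the move-type distribution}\label{sec:impl}

If $U$ is a sum of pairwise terms along a path or a tree, (\ref{eq:q}) is a binary Markov field on
that tree. It can be sampled exactly in $O(d)$ operations by the forward--backward recursion, for
any $h$. For general targets, $\widetilde P_h$ is exactly reversible and attains (\ref{eq:gap}) with
order $d$ density evaluations per step.

For smaller $h$, one gradient and a few density evaluations suffice. We adapt the approximate
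rejection sampler that \citet{FYC23} devised for the proximal sampler. Put $t=\epsilon/2$,
$z=x+ts$ and $\theta=t\nabla U(z)$, and define $R$ as in Lemma \ref{lem:basic}. Draw
$\sigma,\sigma'$ independently from $\nu_\theta$, and accept $\sigma$ with probability
$\min\{1,e^{R(\sigma')-R(\sigma)-1}\}$. Repeat until acceptance, and set $b=(s-\sigma)/2$. Call the
resulting kernel $\widehat P_h$. It need not preserve $\pi$ exactly.

\begin{proposition}\label{prop:impl}
Under (\ref{eq:A}), a step of $\widehat P_h$ uses one gradient and at most $4e$ density evaluations
on average. For all $x$,
\[
\|\widehat P_h(x,\cdot)-P_h(x,\cdot)\|_{TV}\le\exp\left(1-\frac1{4L^2h^4d}\right).
\]
\end{proposition}

\begin{proof}
The variable $V=R(\sigma')-R(\sigma)$ is symmetric, so each trial succeeds with probability at
least $1/(2e)$. If the weight $e^{V-1}$ were not truncated at one, the normalized output law would
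be $\pi_z$. The error is therefore at most the fraction of weight removed. As $\E e^V\ge1$, this is
at most $\E[e^VI_{\{V>1\}}]$.

Put $v=h^4d$. By (\ref{eq:mgf}), $\E e^{\lambda V}\le e^{\lambda^2v}$, so the error is at most
$e^{\lambda^2v-\lambda+1}$ for every $\lambda\ge1$. Take $\lambda=1/(2v)$. If this is less than one,
the claimed bound is trivial.
\end{proof}

\begin{corollary}
Assume (\ref{eq:A}) and $\kappa=o(d^{1/20})$, and take $Lh^2=1/(\sqrt d\log d)$. For each fixed
$\eta\in(0,1)$,
\[
\sup_{x\in S}\big\|\widehat P_h^{\lceil(1+\eta)d\rceil}(x,\cdot)-\pi\big\|_{TV}\to0
\qquad\text{as }d\to\infty .
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:cutoff} applies for large $d$. The accumulated implementation error is at most
$2d\exp\{1-(\log d)^2/4\}$.
\end{proof}

\section{Extension to multiplicative TMCMC and heavy-tailed targets}\label{sec:mult}

The second form of multiplicative TMCMC in \citet{DB16} makes the moves
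$x_i\mapsto c_ix_i\varepsilon^{b_i}$, with $0<\varepsilon\le1$ and random signs $c_i$. Suppose that
$\pi$ is invariant under changes of sign of the coordinates. Apply $P_h$ or $\widetilde P_h$ to
$y=(\log|x_1|,\ldots,\log|x_d|)$, and take the $c_i$ independent and fair. This is a move of the
above form, with $\varepsilon=e^{-\epsilon}$ and $b$ replaced by $-b$.

\begin{corollary}
Let $\pi$ be invariant under coordinate sign changes. Suppose that the density of $y$ satisfies
(\ref{eq:A}) and has Poincar\'e constant $C_P$. For $h\le L^{-1/2}$, the spectral gap of this
multiplicative TMCMC lies between $ch^2/C_P$ and $4h^2/C_P$.
\end{corollary}

\begin{proof}
On functions of $y$ the kernel acts as the additive kernel, and it annihilates their orthogonal
complement. Apply Theorem \ref{thm:gap}.
\end{proof}

For example, take independent $t$-distributed coordinates with $\nu>0$ degrees of freedom. This
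includes the independent Cauchy and $t$ targets in the experiments of \citet{DB16}. Each $y_i$ has
the potential $\frac{\nu+1}2\log(1+e^{2y_i}/\nu)-y_i$, whose second derivative lies in
$[0,(\nu+1)/2]$. A one-dimensional log-concave law has a finite Poincar\'e constant, and taking
products does not increase it. With $h^2=2/(\nu+1)$, the gap is therefore bounded below by a
constant depending only on $\nu$. No additive moves are needed near the coordinate hyperplanes.

\section{Concluding remarks}\label{sec:conc}

For smooth, well-conditioned targets, using a single real variable per step has an exactly
determined price. It does not force the spectral gap to depend on the dimension, but it imposes a
burn-in of $d$ steps in total variation, and asymptotically no more. Reaching either limit requires
state-dependent proposals, already for the Gaussian target.

These are statements about what TMCMC can achieve. They do not lower the oracle complexity of
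sampling in general, since gradient methods with $d$-dimensional noise can mix in $o(d)$ steps
\citep{FYC23}.

We have not optimized the exponent $19/20$, and the true width of the cutoff window remains open.
It would also be interesting to know whether cutoff at $d$ persists for $\kappa$ nearly as large as
$d$, and whether $k$ real variables per step give cutoff at $d/k$.

\section*{Appendix}
\appendix

\section{The move-types span after $d+o(d)$ steps}\label{app:span}

We use the assumptions and conventions of Section \ref{sec:cutoff}. The determinant argument below
is familiar from stochastic regression \citep{LW82}.

\begin{lemma}\label{lem:span}
Let $b_1,b_2,\ldots$ be the move-types of the stationary chain $P$, and let
$n=d+\lceil d^{19/20}\rceil$. With probability at least $1-Cd^{-1/2}$, we have
$\sum_{j\le n}b_jb_j'\succeq e^{-m}I$.
\end{lemma}

\begin{proof}
Put $\lambda=e^{-m}$, $T=3\sqrt{\log d}$ and $\Sigma_j=\sum_{l\le j}b_lb_l'$. Let $E_j$ be the span
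of the eigenvectors of $\Sigma_j$ with eigenvalue less than $\lambda$. Its dimension is
nonincreasing in $j$, and is at least $d-j$.

Call step $j$ a \emph{success} if the projection of $b_j$ onto $E_{j-1}$ has length at least
$1/(2d)$. Call it a \emph{failure} if it is not a success, although $E_{j-1}\ne\{0\}$ and
$\max_i|\partial_iU(X_j)|\le T$.

A success multiplies $\det(\lambda I+\Sigma_{j-1})$ by
\[
1+b_j'(\lambda I+\Sigma_{j-1})^{-1}b_j\ge\frac1{8d^2\lambda}.
\]
This determinant is nondecreasing and starts at $\lambda^d$. By the bound on the trace, it never
exceeds $(3d)^d$. The number of successes is therefore at most
\begin{equation}\label{eq:succ}
d\,\frac{m+\log(3d)}{m-\log(8d^2)}\le d+Cd^{14/15}\log d .
\end{equation}

We next bound the probability of a failure, given the past and $\dim E_{j-1}=k\ge1$. Let the rows
of the $k\times d$ matrix $V$ be an orthonormal basis of $E_{j-1}$. Choose a set $\mathcal I$ of $k$
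columns that maximizes $|\det V_{\mathcal I}|$. By Cramer's rule, the entries of
$V_{\mathcal I}^{-1}V$ lie in $[-1,1]$. Since $VV'=I$, the operator norm of $V_{\mathcal I}^{-1}$ is
at most $d$. Hence distinct move-types $b,\tilde b$ that agree outside $\mathcal I$ satisfy
$|V(b-\tilde b)|\ge1/d$.

Condition further on $\epsilon_j$, $s_j$ and the coordinates of $b_j$ outside $\mathcal I$. At most
one of the $2^k$ remaining vertices is not a success. If this vertex $y$ is a failure, each of its
$k$ neighbours has density at least $e^{-T-1}\pi(y)$. Thus
\begin{equation}\label{eq:fail}
\mathbb P(\text{step $j$ is a failure}\mid\text{the past})\le\frac1{1+ke^{-T-1}} .
\end{equation}

The expected number of failures in the first $d$ steps is at most $e^{T+1}(1+\log d)$. It follows
that there are at most $d^{14/15}$ of them, except with probability $d^{-1/2}$. By (\ref{eq:fail}),
each later step is a non-failure with conditional probability at least $e^{-T-2}$. Comparison with
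a binomial variable shows that at least $\frac12e^{-T-2}d^{19/20}$ of these steps are non-failures,
except with probability $d^{-1/2}$. Since $e^T=d^{o(1)}$ and $19/20>14/15$, the total number of
non-failures then exceeds (\ref{eq:succ}) for large $d$.

Finally, stationarity and Lemma \ref{lem:basic}(a) show that $|\partial_iU(X_j)|\le T$ for all $i$
and all $j\le n$, except with probability $4d^2e^{-T^2/2}\le1/d$. If this bound holds and
$E_n\ne\{0\}$, then every non-failure is a success, which contradicts (\ref{eq:succ}). So
$E_n=\{0\}$ outside the three exceptional events.
\end{proof}

\section{Poincar\'e inequality on a small box}

\begin{lemma}\label{lem:box}
Let $L=1$ and $h\le1$. The distribution $\pi$, conditioned on an axis-parallel box with sides at
most $2h$, has Poincar\'e constant at most $2h^2$.
\end{lemma}

\begin{proof}
All norms here refer to the conditioned law. Let $u$ be a Neumann eigenfunction of $A$ on the box,
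with smallest positive eigenvalue $\lambda$. It belongs to $H^2$. Identity (\ref{eq:bochner}) holds
for $\nabla u$. Indeed, the boundary terms vanish for cosine polynomials, and these are dense among
the $H^2$ functions that satisfy the Neumann condition. Hence
\[
\lambda\|\nabla u\|^2=\|Au\|^2\ge\sum_i\|\partial_{ii}u\|^2-\|\nabla u\|^2 .
\]
On almost every segment parallel to $e_i$, the function $v=\partial_iu$ vanishes at both ends. With
$\varphi=ve^{-U/2}$, integration by parts and Wirtinger's inequality give
\[
\int(v')^2e^{-U}=\int(\varphi')^2+\int\left\{\frac{(U')^2}4-\frac{U''}2\right\}\varphi^2
\ge\left(\frac2{h^2}-\frac12\right)\int v^2e^{-U}.
\]
Therefore $\lambda\ge2h^{-2}-3/2\ge1/(2h^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2024)]{ALPW24}
Andrieu, C., Lee, A., Power, S., and Wang, A.~Q. (2024).
Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
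{\em The Annals of Applied Probability}, {\bf 34}, 4022--4071.

\bibitem[Andrieu and Power(2026)]{AP26}
Andrieu, C. and Power, S. (2026).
A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.
arXiv:2612.42881.

\bibitem[Bakry et~al.(2014)]{BGL14}
Bakry, D., Gentil, I., and Ledoux, M. (2014).
{\em Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
{\em Concentration Inequalities}. Oxford University Press.

\bibitem[Chen et~al.(2022)]{CCSW22}
Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022).
Improved analysis for a proximal algorithm for sampling.
{\em Conference on Learning Theory}.

\bibitem[Dey and Bhattacharya(2016)]{DB16}
Dey, K.~K. and Bhattacharya, S. (2016).
On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte
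Carlo in high dimensions. {\em Brazilian Journal of Probability and Statistics}, {\bf 30}.
arXiv:1312.0915.

\bibitem[Dey and Bhattacharya(2017)]{DB17}
Dey, K.~K. and Bhattacharya, S. (2017).
A brief tutorial on transformation based Markov chain Monte Carlo and optimal scaling of the
additive transformation. {\em Brazilian Journal of Probability and Statistics}, {\bf 31}.
arXiv:1307.1446.

\bibitem[Dutta and Bhattacharya(2014)]{DuB14}
Dutta, S. and Bhattacharya, S. (2014).
Markov chain Monte Carlo based on deterministic transformations.
{\em Statistical Methodology}, {\bf 16}, 100--116.

\bibitem[Fan et~al.(2023)]{FYC23}
Fan, J., Yuan, B., and Chen, Y. (2023).
Improved dimension dependence of a proximal algorithm for sampling.
{\em Conference on Learning Theory}.

\bibitem[Kaimanovich and Vershik(1983)]{KV83}
Kaimanovich, V.~A. and Vershik, A.~M. (1983).
Random walks on discrete groups: boundary and entropy.
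{\em The Annals of Probability}, {\bf 11}, 457--490.

\bibitem[Kook and Vempala(2026)]{KV26}
Kook, Y. and Vempala, S.~S. (2026).
Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

\bibitem[Lai and Wei(1982)]{LW82}
Lai, T.~L. and Wei, C.~Z. (1982).
Least squares estimates in stochastic regression models with applications to identification and
control of dynamic systems. {\em The Annals of Statistics}, {\bf 10}, 154--166.

\bibitem[Lee et~al.(2021)]{LST21}
Lee, Y.~T., Shen, R., and Tian, K. (2021).
Structured logconcave sampling with a restricted Gaussian oracle.
{\em Conference on Learning Theory}.

\bibitem[Livingstone and Zanella(2022)]{LZ22}
Livingstone, S. and Zanella, G. (2022).
The Barker proposal: combining robustness and efficiency in gradient-based MCMC.
{\em Journal of the Royal Statistical Society B}, {\bf 84}, 496--523.

\bibitem[Madiman(2008)]{Mad08}
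Madiman, M. (2008). On the entropy of sums. {\em IEEE Information Theory Workshop}.

\bibitem[Neal(2003)]{Neal03}
Neal, R.~M. (2003).
Markov chain sampling for non-linear state space models using embedded hidden Markov models.
Technical report, University of Toronto.

\bibitem[Pillai and Smith(2018)]{PS18}
Pillai, N.~S. and Smith, A. (2018).
On the mixing time of Kac's walk and other high-dimensional Gibbs samplers with constraints.
{\em The Annals of Probability}, {\bf 46}, 2345--2399.

\bibitem[Roberts et~al.(1997)]{RGG97}
Roberts, G.~O., Gelman, A., and Gilks, W.~R. (1997).
Weak convergence and optimal scaling of random walk Metropolis algorithms.
{\em The Annals of Applied Probability}, {\bf 7}, 110--120.

\bibitem[Roberts and Rosenthal(1997)]{RR97}
Roberts, G.~O. and Rosenthal, J.~S. (1997).
Geometric ergodicity and hybrid Markov chains.
{\em Electronic Communications in Probability}, {\bf 2}, 13--25.

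\bibitem[Roberts and Rosenthal(2002)]{RR02}
Roberts, G.~O. and Rosenthal, J.~S. (2002).
One-shot coupling for certain stochastic recursive sequences.
{\em Stochastic Processes and their Applications}, {\bf 99}, 195--208.

\bibitem[Titsias and Yau(2017)]{TY17}
Titsias, M.~K. and Yau, C. (2017). The Hamming ball sampler.
{\em Journal of the American Statistical Association}, {\bf 112}, 1598--1611.

\end{thebibliography}

\end{document}
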